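\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\eq}[1]{(\ref{eq:#1})}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uh}{\underline{h}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\begin{document}

\title{On the price of static priorities in a L\'evy storage system with several classes of secondary input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The unused capacity of a storage system, driven by a spectrally-positive L\'evy process with negative mean, is filled with $m$ classes of secondary work. There is a fixed cost per order and a continuous nondecreasing holding cost $h$. Kella and Mandjes proposed ordering the same batch whenever the system empties and serving the classes in a given ranking. We prove that the best such policy has a long-run average cost of at most $e/(e-1)$ times that of any non-anticipating policy that fills all unused capacity. The factor drops to $3/2$ for convex $h$, to $1.4659\ldots$ for additive $h$, and to $\sqrt2$ for additive convex $h$. Examples show that, as bounds valid for all $m$, the four constants are sharp. We also show that the best batch is hard to find, even when $h$ is a monotone norm. For $C/m\leqslant\varepsilon\leqslant c$, with absolute constants $c$ and $C$, a $(1+\varepsilon)$-optimal batch takes $(\varepsilon m)^{\Theta(1/\varepsilon)}$ evaluations of $h$ and its subgradients in the worst case. For explicitly given polyhedral norms the problem is NP-hard.
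\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} Primary 60K25; Secondary 60G51, 90B05, 90C60.

\section{Introduction}
A stable queue leaves part of its service capacity unused. One can exploit this capacity by keeping a stock of low-priority work, which is processed when no primary work is present. If the primary net input is a spectrally-positive L\'evy process and the stock is replenished each time it runs out, the total workload is a L\'evy process with secondary jump inputs.

Kella and Mandjes \cite{km} found the distribution of the holding cost of the secondary work over a cycle, and derived the optimal order size. They closed their paper with a version of the problem that has $m$ classes of secondary work. A {\em batch} $x=(x_1,\ldots,x_m)$ is ordered whenever the system empties, and class $i$ is served before class $j$ if $i<j$. If $K$ is the setup cost, $h$ the holding cost rate and $-\mu<0$ the mean primary net input per unit time, the long-run average cost is
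\begin{equation}\label{eq:km}
J(x)=\frac{\mu K+\sum_{i=1}^m\int_0^{x_i}h(0,\ldots,0,v,x_{i+1},\ldots,x_m)\,\d v}{x_1+\cdots+x_m}\,.
\end{equation}
They minimized \eq{km} for linear $h$ and observed that the general case appears to be difficult. As a possible approach they suggested two stages: optimize first the proportions of the classes and then the total size.

The present paper determines how far this analysis can be improved, in two senses. Throughout, $h$ is continuous and nondecreasing with $h(0)=0$.

The first concerns the policy. A controller could order at arbitrary times, react to the history of the input, and divide the unused capacity among the classes in any way. Let $P$ be the infimum of \eq{km}, and let $D$ be the optimal cost over all non-anticipating policies that fill all unused capacity. We find the supremum of $P/D$, over all $m$, for four families of holding costs:
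\begin{center}
\begin{tabular}{l|cc}
 & nondecreasing & nondecreasing and convex\\ \hline
general $h$ & $e/(e-1)\approx1.582$ & $3/2$\\
additive $h$ & $\beta/(\beta-1)\approx1.466$ & $\sqrt2\approx1.414$
\end{tabular}
\end{center}
Here $\beta\approx3.146$ is the root of $\beta=2+\log\beta$ in $(1,\infty)$. The bounds hold for every spectrally-positive L\'evy input with negative mean, without a second moment.

The second concerns the minimization of \eq{km}. When $h$ is a monotone norm, the second of the two stages is solved by a square-root formula. We show that the first stage is intractable. For $C/m\leqslant\varepsilon\leqslant c$, finding a batch within a factor $1+\varepsilon$ of $P$ requires $(\varepsilon m)^{\Omega(1/\varepsilon)}$ evaluations of $h$ and its subgradients, even with randomization. We give an algorithm that matches this bound up to the constant in the exponent. For polyhedral norms given by a formula, approximating $P$ within a factor $1+c/m^2$ is NP-hard.

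Processes with secondary jump inputs were studied in \cite{kw91,kw92,bk14}, and moments of associated areas in \cite{gjm}. The single-class deterministic problem with nonlinear holding cost appears in \cite{weiss}. Certifying a simple inventory policy by a lower bound over all policies is a method exemplified by \cite{roundy}; tight factors for other stochastic inventory models were recently obtained in \cite{hu1,hu2}. Dynamic priorities under convex costs are analyzed in \cite{vm}, in heavy traffic and with exogenous arrivals. We know of no results on the multi-class problem \eq{km} beyond those in \cite{km}. Our query lower bound uses the known device of hiding a small perturbation from an oracle \cite{elekes,sf}, and the maximization of a norm over a polytope is a classical hard problem \cite{bgkl}. The new ingredient in that part is Lemma~\ref{L:embed}, which shows that the priority rule turns a convex holding cost into such a maximization problem.

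Section~\ref{S2} describes the model and the admissible policies. Section~\ref{S3} identifies the optimal cost over all policies. The four sharp constants are derived in Section~\ref{S4}, and the complexity bounds in Section~\ref{S5}.

\section{Setup and preliminaries}\label{S2}
For $z\in\R_+^m$ we write $|z|:=\sum_iz_i$, and $\|z\|$ for the Euclidean norm. Inequalities between vectors are coordinatewise, $e_i$ is the $i$-th unit vector, and $\mathbf 1:=\sum_ie_i$.

\subsection{The primary input}
Let $X$ be a spectrally-positive L\'evy process with respect to a filtration $\{\mathcal F_t\}$ satisfying the usual conditions, with $X_0=0$ and $\mu:=-\E X_1>0$. Put
\[
L_t:=-\inf_{0\leqslant s\leqslant t}X_s,\qquad T_u:=\inf\{t\,|\,X_t<-u\}.
\]
The local time $L$ is the cumulative capacity that the primary work leaves unused. We need the following facts, see \cite[Section~2]{km}. The process $L$ is continuous, $L_{T_u}=u$, and $L_t\leqslant u$ if and only if $t\leqslant T_u$. The process $T$ is a subordinator with $\E T_1=1/\mu$, and $L_t/t\to\mu$ a.s. For non-negative Borel $f$ we have, path by path,
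\begin{equation}\label{eq:LT}
\int_0^{T_U}f(L_t)\,\d t=\int_{(0,U]}f(u)\,T_{\d u}\,.
\end{equation}
By the strong Markov property, the increments of $T$ after $u$ are independent of $\mathcal F_{T_u}$.

\subsection{Policies and paths}
Fix $K>0$ and put $\kappa:=\mu K$. The holding cost $h:\R_+^m\to\R_+$ is continuous and nondecreasing, with $h(0)=0$. It is {\em additive} if $h(z)=\sum_ih_i(z_i)$, in which case we take $h_i(0)=0$.

A {\em policy} consists of stopping times $\tau_1\leqslant\tau_2\leqslant\cdots$ tending to infinity, $\mathcal F_{\tau_n}$-measurable batches $Q_n\in\R_+^m$, and a progressively measurable process $\pi_t\in\R_+^m$ with $|\pi_t|=1$. We require the secondary stock
\[
Z_t:=\sum_nQ_n1_{\{\tau_n\leqslant t\}}-\int_0^t\pi_s\,\d L_s
\]
to be non-negative. With $N_t$ the number of orders in $[0,t]$, the cost until time $t$ is
\[
C_t:=KN_t+\int_0^th(Z_s)\,\d s\,.
\]
We speak of a {\em priority policy} if, for $\d L$-almost every $t$, we have $\pi_t=e_i$ with $i$ the first nonempty class of $Z_t$.

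A {\em path} of length $s>0$ is a nondecreasing map $\gamma:[0,s]\to\R_+^m$ with $|\gamma(u)|=u$. It describes a cycle read backwards: $\gamma(u)$ is the stock when $u$ units remain. Serving a batch $x\neq0$ by priority gives the {\em staircase} $\sigma_x$, the path of length $|x|$ with coordinates
\[
\sigma_{x,i}(u):=\min\Big\{x_i,\Big(u-\sum_{j>i}x_j\Big)^+\Big\}.
\]
The restriction of a staircase to an initial interval is again a staircase. Define
\[
J(\gamma):=\frac1s\Big(\kappa+\int_0^sh(\gamma(u))\,\d u\Big),\qquad I(x):=\int_0^{|x|}h(\sigma_x(u))\,\d u\,.
\]
Then \eq{km} reads $J(x)=J(\sigma_x)=(\kappa+I(x))/|x|$. Finally, let
\[
D:=\inf_\gamma J(\gamma)\ \leqslant\ P:=\inf_{x\neq0}J(x).
\]

\section{A lower bound over all policies}\label{S3}
In this section we show that $D$ and $P$ are the optimal costs with and without freedom in the order of service. The proof combines a martingale argument with the observation that stock carried from one order to the next is of no use, which is familiar from deterministic lot sizing \cite{ww}.

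\begin{Theorem}\label{TH1}
Every policy satisfies $\liminf_{t\to\infty}C_t/t\geqslant D$ a.s., and every priority policy satisfies $\liminf_{t\to\infty}C_t/t\geqslant P$ a.s. Conversely, for each path $\gamma$ there is a policy with $C_t/t\to J(\gamma)$ a.s., which is a priority policy if $\gamma$ is a staircase.
\end{Theorem}

\noindent{\it Proof.}
Given $\gamma$ of length $s$, order $\gamma(s)$ at the times $T_{ns}$, $n\geqslant0$. Serve so that $Z_t=\gamma((n+1)s-L_t)$ on $[T_{ns},T_{(n+1)s})$, which is possible because $\gamma$ is Lipschitz. The cycles are i.i.d.\ with mean length $s/\mu$. By \eq{LT} their mean cost is $K+\mu^{-1}\int_0^sh(\gamma(u))\,\d u$, so the converse follows from the renewal-reward theorem.

Now take any policy and let $\lambda:=D$. Since $h\circ\gamma$ is nondecreasing and restrictions of paths are paths, every path satisfies
\begin{equation}\label{eq:cycle}
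\int_0^s\big(\lambda-h(\gamma(u))\big)^+\d u\leqslant\kappa\,.
\end{equation}
Put $Y_u:=Z_{T_u}$ and $f(u):=\min\{\lambda,h(Y_{u-})\}$ for $u>0$, with $f(0):=0$. For $v<L_t$ we have $Z_t\geqslant Y_v-(L_t-v)\mathbf 1$. Letting $v\uparrow L_t$ gives $h(Z_t)\geqslant f(L_t)$, so that by \eq{LT}
\[
C_{T_U}\geqslant KN_{T_U}+\int_{(0,U]}f(u)\,T_{\d u}\,.
\]

The process $f$ is bounded and predictable for $\{\mathcal F_{T_u}\}$. Let $T^M$ be $T$ with the jumps exceeding $M$ removed, and let $\theta_M:=\E T^M_1$. Then $\int_{(0,U]}f(u)\,(T^M_{\d u}-\theta_M\,\d u)$ is a martingale with second moment $O(U)$. It is $o(U)$ a.s., by Doob's inequality along $U=2^j$ and the Borel--Cantelli lemma. As $\theta_M\uparrow1/\mu$ when $M\to\infty$, we obtain
\begin{equation}\label{eq:slln}
C_{T_U}\geqslant KN_{T_U}+\frac1\mu\int_0^Uf(u)\,\d u-o(U)\qquad\text{a.s.}
\end{equation}

Let $\Gamma(u):=\int_0^{T_u}\pi_s\,\d L_s$, which is nondecreasing with $|\Gamma(u)|=u$. The points $L_{\tau_n}$ cut $(0,U)$ into at most $N_{T_U}+1$ open intervals. If $(a,b)$ is one of them, no order is placed while $L_t\in(a,b)$. Since the stock stays non-negative, $Y_u\geqslant\Gamma(b)-\Gamma(u)$ for $u\in(a,b)$. The map $v\mapsto\Gamma(b)-\Gamma(b-v)$ is a path of length $b-a$, so \eq{cycle} gives $\int_a^b(\lambda-f(u))\,\d u\leqslant\kappa$. Summing over the intervals,
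\[
\int_0^Uf(u)\,\d u\geqslant\lambda U-\kappa\,(N_{T_U}+1).
\]
Inserting this in \eq{slln} yields $C_{T_U}\geqslant\lambda U/\mu-o(U)$. Taking $U=L_t-1$, for which $T_U<t$, we conclude that $\liminf C_t/t\geqslant\lambda$.

Under a priority policy the index of the class in service does not decrease between orders. The paths used above are then staircases, for which \eq{cycle} holds with $\lambda=P$.\hfill$\Box$

\begin{Remark}\rm
Non-anticipation cannot be dropped. Take an M/G/1 queue with arrival rate $1$ and load $1-\mu$, and let $m=K=1$ and $h(z)=z$. Then $D=\sqrt{2\mu}$. A controller who knows the length of each idle period can order exactly that amount at its start. This costs $2$ per idle period on average, hence $2\mu$ per unit time, which is $o(D)$ as $\mu\downarrow0$.\hfill$\Diamond$
\end{Remark}

\section{The price of static priorities}\label{S4}
By Theorem~\ref{TH1}, the ratio $P/D$ is exactly the factor by which the best policy of the form \eq{km} can be improved.

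\begin{Theorem}\label{TH2}
Let $h$ be continuous and nondecreasing with $h(0)=0$, and let $\beta>1$ solve $\beta=2+\log\beta$. Then $P\leqslant\rho D$, where
\begin{enumerate}
\item[(i)] $\rho=e/(e-1)$ in general;
\item[(ii)] $\rho=3/2$ if $h$ is convex;
\item[(iii)] $\rho=\beta/(\beta-1)$ if $h$ is additive;
\item[(iv)] $\rho=\sqrt2$ if $h$ is additive and convex.
\end{enumerate}
None of these constants can be lowered. In (i) and (ii) the ratio $P/D$ approaches $\rho$ along symmetric functions $h$ as $m\to\infty$. In (iii) and (iv) it does so with $m=2$.
\end{Theorem}

We may assume $P>0$. Replacing $h(z)$ by $h(\kappa z/P)/P$ and $\kappa$ by $1$ divides both $P$ and $D$ by $P$. For the upper bounds we therefore take $\kappa=P=1$, so that
\begin{equation}\label{eq:norm}
|x|-I(x)\leqslant1\qquad\text{for all }x\in\R_+^m.
\end{equation}
Since $I(x)\leqslant|x|h(x)$, it follows that
\begin{equation}\label{eq:hyp}
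|x|\,(1-h(x))\leqslant1\qquad\text{for all }x\in\R_+^m.
\end{equation}
We have to show that $J(\gamma)\geqslant1/\rho$ for every path. This is trivial for lengths $s\leqslant1$.

The hardest case is (iii), because a path may interleave the classes in any manner and the $h_i$ need not be convex. It rests on the following inequality.

\begin{Lemma}\label{L:add}
If $h$ is additive and \eq{norm} holds, then every path $\gamma$ of length $s$ satisfies
\[
\Psi(\gamma):=\int_0^s\big(1-h(\gamma(u))\big)\,\d u-h(\gamma(s))\leqslant1 .
\]
\end{Lemma}

\noindent{\it Proof.}
Fix $s_0>0$. By the Arzel\`a--Ascoli theorem, $\Psi$ attains its maximum over the paths of length at most $s_0$, where we include the trivial path, with $\Psi=0$. It suffices to treat a maximizer $\gamma$, of length $s$. Put
\[
w_l:=h_l(\gamma_l),\qquad g:=\sum_lw_l,\qquad S_l:=\sum_{i<l}\gamma_i,\qquad H_l:=\sum_{i<l}w_i .
\]
These are continuous nondecreasing functions on $[0,s]$ that vanish at $0$. Since $\d u=\sum_i\d\gamma_i$,
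\begin{align*}
I(\gamma(s))&=\sum_l\Big(\int_0^sw_l\,\d\gamma_l+S_l(s)w_l(s)\Big),\\
\int_0^sg\,\d u&=\sum_l\Big(\int_0^sw_l\,\d\gamma_l+\int_0^sw_l\,\d S_l+\int_0^sH_l\,\d\gamma_l\Big).
\end{align*}
Subtracting and integrating by parts, we find
\begin{equation}\label{eq:identity}
\Psi(\gamma)=s-I(\gamma(s))+\sum_l\int_0^s\big[(S_l-1)\,\d w_l-H_l\,\d\gamma_l\big].
\end{equation}
By \eq{norm}, it remains to show that each integral in \eq{identity} is non-positive.

Fix $l$ and $v\in[0,s]$. Let $\tilde\gamma$ be obtained from $\gamma$ by freezing coordinate $l$ from time $v$ on. When reparametrized by $|\tilde\gamma|$, it is a path of length at most $s$. As $h(\tilde\gamma)\leqslant g$,
\[
\Psi(\tilde\gamma)\geqslant\int_0^s(1-g)\,\d|\tilde\gamma|-h(\tilde\gamma(s))
=\Psi(\gamma)-\int_v^s(1-g)\,\d\gamma_l+\int_v^s\d w_l .
\]
By the maximality of $\gamma$ and because $g\geqslant H_l$, the signed measure $\nu_l:=\d w_l-(1-H_l)\,\d\gamma_l$ satisfies $\nu_l[v,s]\leqslant0$ for every $v$.

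Next, applying \eq{hyp} to $(\gamma_1,\ldots,\gamma_{l-1},0,\ldots,0)$ gives $S_l(1-H_l)\leqslant1$. Hence the nondecreasing function $\omega_l:=(S_l-1)^+$ satisfies $\omega_l(1-H_l)\leqslant H_l$. Therefore
\[
\int_0^s\big[(S_l-1)\,\d w_l-H_l\,\d\gamma_l\big]\leqslant\int_0^s\omega_l\,\d\nu_l=\int_0^s\nu_l[v,s]\,\d\omega_l(v)\leqslant0,
\]
as required.\hfill$\Box$

\medskip

\noindent{\it Proof of Theorem~\ref{TH2}: the upper bounds.}
Let $\gamma$ be a path of length $s>1$.

(i) By \eq{hyp}, $\int_0^sh(\gamma(u))\,\d u\geqslant s-1-\log s$. Hence $J(\gamma)\geqslant1-(\log s)/s\geqslant1-1/e$.

(iii) Let $F(u):=\int_0^u(1-h(\gamma(v)))\,\d v$. Lemma~\ref{L:add}, applied to the restrictions of $\gamma$, says that $F+F'\leqslant2$. Together with $F(1)\leqslant1$, this gives $F(s)\leqslant2-e^{1-s}$. The tangent to $s\mapsto e^{1-s}$ at $1+\log\beta=\beta-1$ is $1-s/\beta$. Thus
\[
J(\gamma)=\frac{1+s-F(s)}s\geqslant1-\frac{1-e^{1-s}}s\geqslant1-\frac1\beta\,.
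\]

For (ii) and (iv), put $\uh(u):=\min_{|z|=u}h(z)$. This function is convex and non-negative with $\uh(0)=0$. By \eq{hyp} it is not identically zero, so it grows at least linearly. If $\uh(u)\geqslant c\,(u-b)^+$ for all $u$, with $c>0$ and $b\geqslant0$, then for $\lambda>0$ we have $\lambda s-\int_0^sh(\gamma(u))\,\d u\leqslant\lambda b+\lambda^2/(2c)$. Consequently,
\begin{equation}\label{eq:test}
\lambda b+\frac{\lambda^2}{2c}\leqslant1\quad\Longrightarrow\quad D\geqslant\lambda\,.
\end{equation}

(ii) Let $a>0$ minimize $\uh(u)+1/u$. Then $1/a^2$ is a subgradient of $\uh$ at $a$, and $\uh(a)\geqslant1-1/a$ by \eq{hyp}. So $\uh(u)\geqslant(u-b)^+/a^2$ with $b:=2a-a^2$, and $b\geqslant0$ because $\uh(0)=0$. With $\lambda=2/3$ the left-hand side in \eq{test} equals
\[
\tfrac43a-\tfrac49a^2=1-\big(1-\tfrac23a\big)^2\leqslant1 .
\]

(iv) Let $a>0$ minimize $\uh(u)-\log u$. Then $1/a$ is a subgradient of $\uh$ at $a$, so $\uh(u)\geqslant(u-b)^+/a$ with $b:=a(1-\uh(a))\in[0,a]$. Choose $x$ with $|x|=a$ and $h(x)=\uh(a)$. Each $h_i$ is convex and vanishes at $0$, hence is superadditive. Therefore
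\[
h(\sigma_x(u))\leqslant h(x)-h(x-\sigma_x(u))\leqslant\uh(a)-\uh(a-u).
\]
Integrating and using \eq{norm},
\[
a-1\leqslant I(x)\leqslant(a-b)-\frac{(a-b)^2}{2a}=\frac{a^2-b^2}{2a}\,,
\]
that is, $(a-1)^2+b^2\leqslant1$. With $\lambda=1/\sqrt2$, the Cauchy--Schwarz inequality bounds the left-hand side in \eq{test} by
\[
\frac14+\frac b{\sqrt2}+\frac{a-1}4\leqslant\frac14+\sqrt{\frac12+\frac1{16}}=1 .
\]
This proves the four upper bounds.\hfill$\Box$

\medskip

\noindent{\it Proof of Theorem~\ref{TH2}: sharpness.}
By scaling we may take $\kappa=1$.

(i) and (ii). Let $h(z):=G(m\max_iz_i)$, where
\[
G(u):=(1-1/u)^+\ \text{ in case (i)},\qquad G(u):=(4u/9-1/3)^+\ \text{ in case (ii)},
\]
and $G(0)=0$. In case (ii) $h$ is convex, and in both cases $u(1-G(u))\leqslant1$. Along the path $\gamma(u)=(u/m)\mathbf 1$ we have $h(\gamma(u))=G(u)$. The length $s=e$ gives $D\leqslant1-1/e$ in case (i), and $s=9/4$ gives $D\leqslant2/3$ in case (ii).

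Fix $\lambda\in(0,1)$ and a batch $x$. Put $M_i:=m\max_{j\geqslant i}x_j$ and $M_{m+1}:=0$. Since $u(\lambda-G(u))\leqslant\lambda u(1-G(u))\leqslant\lambda$,
\begin{align*}
\lambda|x|-I(x)&=\frac1m\sum_{i=1}^m\int_0^{mx_i}\big(\lambda-G(\max\{u,M_{i+1}\})\big)\,\d u\\
&\leqslant\frac1m\sum_{i=1}^m\Big(M_{i+1}\big(\lambda-G(M_{i+1})\big)^++\int_{M_{i+1}}^{M_i}(\lambda-G(u))^+\d u\Big)\\
&\leqslant\lambda+\frac1m\int_0^\infty(\lambda-G(u))^+\d u\,.
\end{align*}
The last integral is finite. For large $m$ the right-hand side is thus at most $1$, which means that $P\geqslant\lambda$.

For the additive examples, note that if $|x|-I(x)\leqslant1+\delta$ for all $x$, with $\delta>0$, then $P\geqslant1/(1+\delta)$. Let $m=2$, and let $M$ be large.

(iii) Take $h_1(v):=M(v-1)^+$ and $h_2(v):=1-e^{-v}$. Then
\[
|x|-I(x)=1+(x_1-1)e^{-x_2}-\frac M2\big((x_1-1)^+\big)^2\leqslant1+\frac1{2M}\,.
\]
The path that first raises coordinate $1$ to $1$ and then coordinate $2$ to $\log\beta$ has cost
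\[
\frac{\log\beta+1/\beta}{1+\log\beta}=\frac{\beta-1}\beta\,.
\]

(iv) Take $a:=4/3$ and $b:=2\sqrt2/3$, and let $h_1(v):=M(v-b)^+$ and $h_2(v):=v/a$. For $x_1\leqslant b$,
\[
|x|-I(x)=|x|-\frac{|x|^2-x_1^2}{2a}\leqslant\frac a2+\frac{b^2}{2a}=1 .
\]
Raising $x_1$ beyond $b$ adds at most $1/(2M)$. The path that first raises coordinate $1$ to $b$ and then coordinate $2$ to $b$ has cost $(1+1/3)/(2b)=1/\sqrt2$.

Letting $M\to\infty$ completes the proof.\hfill$\Box$

\begin{Remark}\label{R:rule}\rm
The proofs of the upper bounds (i) and (ii) use only \eq{hyp}. They therefore remain valid with $P$ replaced by $\inf_{x\neq0}\{\kappa/|x|+h(x)\}$. For convex $h$ this is a convex program. Any solution is a batch whose cost is at most $3D/2$, whatever the order of service.\hfill$\Diamond$
\end{Remark}

\begin{Remark}\rm
As in \cite{km}, the ranking of the classes is part of the data. The examples for (i) and (ii) are symmetric, so these two constants stay sharp if the ranking may be optimized as well. The examples for (iii) and (iv) do rely on the given ranking, and we do not determine the sharp additive constants for an optimized ranking.\hfill$\Diamond$
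\end{Remark}

\section{The complexity of finding the best batch}\label{S5}
Call $h$ a {\em monotone norm} if it is nondecreasing, convex, positively homogeneous of degree one, and positive off the origin. In that case $I(sx)=s^2I(x)$. Given proportions $p$ with $|p|=1$, the best total size is $\sqrt{\kappa/I(p)}$. Hence
\begin{equation}\label{eq:PD}
P=2\sqrt{\kappa I^*},\quad\text{where }I^*:=\min_{|p|=1}I(p),\qquad\text{and}\qquad D=\sqrt{2\kappa\min_{|p|=1}h(p)}\,.
\end{equation}
The formula for $D$ holds because a straight path in a direction that minimizes $h(p)$ is optimal. Thus $D$ is found by a single convex minimization. The next theorem shows that $P$ is much harder to compute.

A {\em query} at $z\in\R_+^m$ returns $h(z)$ and some subgradient of $h$ at $z$. An algorithm has to succeed whichever subgradients are returned.

\begin{Theorem}\label{TH3}
There are absolute constants $c,C>0$ such that (a) and (b) hold whenever $C/m\leqslant\varepsilon\leqslant c$.
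\begin{enumerate}
\item[(a)] Suppose that, for every monotone norm $h$, a randomized algorithm returns a batch with $J(x)\leqslant(1+\varepsilon)P$ with probability at least $1/2$. Then it makes at least $(\varepsilon m)^{c/\varepsilon}$ queries in the worst case.
\item[(b)] For monotone norms, a deterministic algorithm finds such a batch with at most $(\varepsilon m)^{C/\varepsilon}$ queries.
\end{enumerate}
Moreover, the following holds.
\begin{enumerate}
\item[(c)] For monotone norms given by a formula built from linear forms, sums and maxima, approximating $P$ within a factor $1+c/m^2$ is NP-hard.
\end{enumerate}
\end{Theorem}

Taking $\varepsilon=C/m$ in (a) shows that exact optimization needs exponentially many queries in $m$. Both lower bounds come from one construction.

Let $m=2n+2$, and write the classes in order of priority as
\[
z=(\xi,y,\zeta),\qquad y=(a_1,b_1,\ldots,a_n,b_n).
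\]
(For odd $m$, split the last class into two classes that enter $h$ through their sum.) Call $y$ {\em balanced} if $a_j=b_j$ for all $j$. Let $R:\R_+^{2n}\to\R_+$ be nondecreasing, convex and positively homogeneous, and define
\begin{align*}
V(z)&:=\max\Big\{\zeta+2\sum_j\max\{a_j,b_j\},\ R(y)\Big\},\\
\ell(z)&:=3(|y|+\zeta)+\frac1{16}\sum_j(a_j-b_j),\\
h_R(z)&:=\max\{4\xi+V(z),\ \ell(z)\}.
\end{align*}
Then $h_R$ is a monotone norm. The term $V$ matters while the first class is in service, and it forces $y$ to be nearly balanced with $R(y)$ small. The linear term $\ell$ matters afterwards. It rewards concentration of $y$, because each slightly more expensive $a_j$ is served just before $b_j$.

\begin{Lemma}\label{L:embed}
Let $h=h_R$.
\begin{enumerate}
\item[(a)] If $y$ is balanced, $|y|\leqslant1/2$ and $R(y)\leqslant1$, then $I^*\leqslant\frac54-\frac1{128}\|y\|^2$.
\item[(b)] If $0<M\leqslant1$ and $\|y\|^2\leqslant MR(y)^2$ for all $y$, then $I^*\geqslant\frac54-\frac M{128-4M}$.
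\end{enumerate}
\end{Lemma}

\noindent{\it Proof.}
Consider a batch $x=(\xi,y,\zeta)$. Put $w:=|y|+\zeta$ and $t_j:=\sum_{i<j}(a_i+b_i)+a_j\in[0,w]$. Along the part $[0,w]$ of the staircase, the coordinates belonging to the $j$-th pair integrate to $a_j(t_j-a_j/2)$ and $b_j(t_j+b_j/2)$. Hence
\begin{equation}\label{eq:Theta}
\int_0^w\ell(\sigma_x(u))\,\d u=\frac32w^2+\frac\Theta{16},\qquad\Theta:=\sum_jt_j(a_j-b_j)-\frac12\|y\|^2 .
\end{equation}
Since $\ell(\sigma_x(u))\geqslant(3-\frac1{16})u$ on $[0,w]$, we also have $\Theta\geqslant-w^2/2$.

(a) Take $x=(1,y,1-|y|)$, so that $|x|=2$, $V(x)=1$ and $\ell(x)=3$. The service of the first class contributes $\int_0^1\max\{4v+1,3\}\,\d v=7/2$ to $I(x)$. On the rest of the staircase $h=\ell$. Indeed, $V\leqslant1\leqslant3\zeta\leqslant\ell$ as long as part of $y$ remains, and $V=\ell/3$ afterwards. By \eq{Theta}, $I(x)=5-\|y\|^2/32$, and $I^*\leqslant I(x)/4$.

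(b) Let $\xi+w=1$ and $\Delta:=V(x)-w$, so that $\Delta\geqslant\sum_j|a_j-b_j|$. While an amount $v$ of the first class remains, we use $h\geqslant\ell$ for $v\leqslant\xi/2$ and $h\geqslant4v+V$ for $v>\xi/2$. On the rest of the staircase we use $h\geqslant\ell$. This gives
\begin{align*}
I(x)&\geqslant\frac\xi2\Big(3w-\frac\Delta{16}\Big)+\frac32\xi^2+\frac\xi2(w+\Delta)+\frac32w^2+\frac\Theta{16}\\
&=\frac54+\Big(w-\frac12\Big)^2+\frac{15}{32}\,\xi\Delta+\frac\Theta{16}\,.
\end{align*}
If $w>3/4$, this is at least $\frac54+\frac1{16}-\frac1{32}>\frac54$.

Suppose that $w\leqslant3/4$. From $\|y\|\leqslant\sqrt M(w+\Delta)$ and $\|y\|\leqslant w$ we get
\[
\|y\|^2-Mw^2\leqslant\sqrt M\Delta\,\big(\|y\|+\sqrt Mw\big)\leqslant2w\Delta .
\]
Thus $\Theta\geqslant-2w\Delta-Mw^2/2$ by \eq{Theta}. Since $\frac{15}{32}\xi\geqslant\frac{15}{128}\geqslant\frac w8$, the terms with $\Delta$ may be dropped, and
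\[
I(x)\geqslant\frac54+\Big(w-\frac12\Big)^2-\frac M{32}w^2\geqslant\frac54-\frac M{128-4M}\,.
\]
The last step minimizes the quadratic over $w\in\R$.\hfill$\Box$

\medskip

\noindent{\it Proof of Theorem~\ref{TH3}(a).}
Let $k:=\lfloor10^{-4}/\varepsilon\rfloor$ and $t:=n/k$. For $c$ small and $C$ large enough, $k\geqslant64$ and $t\geqslant\varepsilon m\geqslant2304^2$.

For a $k$-element set $S\subset\{1,\ldots,n\}$, let $y^S$ have $a_j=b_j=1/(4k)$ for $j\in S$ and zeros elsewhere. Then $|y^S|=1/2$ and $\|y^S\|^2=1/(8k)$. Define
\[
R_0(y):=4\sqrt k\,\|y\|,\qquad R_S(y):=\max\big\{\langle v,y\rangle\,\big|\,v\geqslant0,\ \|v\|\leqslant4\sqrt k,\ \langle v,y^S\rangle\leqslant1\big\},
\]
and write $h_0$ and $h_S$ for the corresponding holding costs. Lemma~\ref{L:embed}(b) with $M=1/(16k)$, and Lemma~\ref{L:embed}(a) with $y=y^S$, give
\[
I^*(h_0)\geqslant\frac54-\frac1{1984k},\qquad I^*(h_S)\leqslant\frac54-\frac1{1024k}\,.
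\]
The ratio of these bounds exceeds $1+3\cdot10^{-4}/k\geqslant(1+\varepsilon)^2$. By \eq{PD},
\begin{equation}\label{eq:gap}
P(h_0)>(1+\varepsilon)P(h_S).
\end{equation}

For a point $z$ put $u_j:=a_j+b_j$, and say that $z$ {\em exposes} $S$ if $\sum_{j\in S}u_j>\sqrt k\,\|y\|$. Both $h_0$ and $h_S$ are maxima of linear forms, and the forms of $h_S$ are among those of $h_0$. Let the oracle for $h_0$ return a maximizing form according to a fixed rule, representing $R_0$ by $v=4\sqrt k\,y/\|y\|$ (by $v=0$ if $y=0$). If $z$ does not expose $S$, then $\langle v,y^S\rangle\leqslant1$, so the returned form also belongs to $h_S$. In that case $h_S(z)=h_0(z)$, and we let the oracle for $h_S$ give the same answer.

Let $B(z):=\{j\,|\,u_j>\|y\|/(2\sqrt k)\}$. As $\sum_ju_j^2\leqslant2\|y\|^2$, this set has at most $8k$ elements. If $z$ exposes $S$, then
\[
\frac{\sqrt k}2\,\|y\|<\sum_{j\in S\cap B(z)}u_j\leqslant\sqrt{2\,\#(S\cap B(z))}\ \|y\|,
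\]
so that $\#(S\cap B(z))>k/8$. Now choose $S$ uniformly at random. For a fixed set $B$ with at most $9k$ elements, a union bound over the subsets of size $\lceil k/8\rceil$ of the $k$ draws gives
\begin{equation}\label{eq:hit}
\mathbb P\big(\#(S\cap B)>k/8\big)\leqslant2^k(9/t)^{k/8}=(2304/t)^{k/8}\leqslant t^{-k/16}.
\end{equation}

Suppose the algorithm makes at most $q$ queries. Fix its random choices and run it on $h_0$. This produces queries $z^1,\ldots,z^q$ and an output $x$, none of which depends on $S$. We also have to control the points of the staircase $\sigma_x$. For $i=1,\ldots,n$, let $B_i$ consist of $i$ and of $8k$ indices $j>i$ with the largest values $u_j$ in $x$ (all $j>i$ if there are fewer). Let $z$ be a point of $\sigma_x$ whose first nonzero pair is $i$. The pairs after $i$ are as in $x$, and $B(z)\setminus\{i\}$ is an upper level set of their values with at most $8k$ elements. Hence $B(z)\subset B_i$. Points with $y=0$ expose nothing.

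By \eq{hit}, with probability at least $1-(q+n)t^{-k/16}$ neither a query nor a point of $\sigma_x$ exposes $S$. On this event the run on $h_S$ returns the same $x$, and $x$ has the same cost under $h_S$ as under $h_0$. By \eq{gap} the algorithm then fails on $h_S$. Averaging over its random choices, we conclude that $q+n\geqslant\frac12t^{k/16}$. Since $n=kt\leqslant t^{k/32}$, it follows that $q\geqslant t^{k/32}\geqslant(\varepsilon m)^{c/\varepsilon}$ for small enough $c$.\hfill$\Box$

\medskip

\noindent{\it Proof of Theorem~\ref{TH3}(b).}
Let $k:=\lceil3/\varepsilon\rceil$ and consider the Riemann sum
\[
J_k(x):=\frac\kappa{|x|}+\frac1k\sum_{l=1}^kh\big(\sigma_x(l|x|/k)\big).
\]
By monotonicity, $J(x)\leqslant J_k(x)\leqslant J(x)+h(x)/k$. Let $x^*$ be an optimal batch. The function $u\mapsto J(\sigma_{x^*}(u))$ is minimal at the right endpoint $u=|x^*|$, where its left derivative is $(h(x^*)-P)/|x^*|$. Hence $h(x^*)\leqslant P$ and $J_k(x^*)\leqslant(1+\varepsilon/3)P$.

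Query $c_i:=h(e_i)$ for all $i$, and put $P_0:=\sqrt{2\kappa\min_ic_i}$. From $\max_ic_iz_i\leqslant h(z)\leqslant\sum_ic_iz_i$ and \eq{PD} we get $P_0/\sqrt m\leqslant P\leqslant P_0$. Thus $x^*$ lies in the polytope
\[
\Omega:=\{x\geqslant0\,|\,|x|\geqslant\kappa/P_0,\ c_ix_i\leqslant P_0\text{ for all }i\},
\]
on which $0\leqslant J_k\leqslant(m+1)P_0$. For each sequence $m\geqslant i_1\geqslant\cdots\geqslant i_k\geqslant1$, consider the $x\in\Omega$ with
\[
\sum_{j>i_l}x_j\leqslant\frac lk\,|x|\leqslant\sum_{j\geqslant i_l}x_j\qquad(l=1,\ldots,k).
\]
These $\binom{m+k-1}k\leqslant(e(1+m/k))^k$ polytopes cover $\Omega$. On each of them the maps $x\mapsto\sigma_x(l|x|/k)$ are linear. So $J_k$ is convex there, and its value and a subgradient cost $k$ queries.

We now use the center of gravity method \cite[Theorem~2.1]{bubeck}. For a continuous convex function with values in $[-A,A]$ on a $d$-dimensional convex body, it has error at most $2A(1-1/e)^{r/d}$ after $r$ evaluations of the function and a subgradient. Apply it to each nonempty polytope, within its affine hull. After $O(m\log(m/\varepsilon))$ evaluations the error is at most $\varepsilon P_0/(2\sqrt m)\leqslant\varepsilon P/2$. The best point found therefore has $J(x)\leqslant J_k(x)\leqslant(1+\varepsilon)P$. The total number of queries is
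\[
(e(1+m/k))^k\cdot O\big(km\log(m/\varepsilon)\big).
\]
In the stated range the second factor is $O(m^3)$, and $m\leqslant(\varepsilon m)^{2/\varepsilon}$. The total is thus at most $(\varepsilon m)^{C/\varepsilon}$ for large enough $C$.\hfill$\Box$

\medskip

\noindent{\it Proof of Theorem~\ref{TH3}(c).}
Computing the independence number $\alpha$ of a graph of maximum degree at most three is NP-hard \cite{gjs}. Take such a graph on $\{1,\ldots,n\}$, with edge set $E$ and without isolated vertices. Let
\[
R(y):=\max_{\{i,j\}\in E}(r_i+r_j),\qquad r_j:=4n\max\{a_j,b_j\}.
\]
If $R(y)\leqslant1$, then $r$ lies in the polytope $\{r\geqslant0\,|\,r_i+r_j\leqslant1\text{ for }\{i,j\}\in E\}$. The extreme points of this polytope have coordinates in $\{0,\frac12,1\}$ \cite{nt}. At an extreme point with $n_1$ ones and $n_{1/2}$ halves, $\sum_jr_j^2=n_1+n_{1/2}/4$. This is at most $\alpha$: the graph is four-colourable, and the ones together with a largest colour class of the halves form an independent set. By convexity, $\sum_jr_j^2\leqslant\alpha$ on the whole polytope.

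It follows that $\|y\|^2\leqslant MR(y)^2$ for all $y$, with $M:=\alpha/(8n^2)$. On the other hand, the balanced $y$ with entries $1/(4n)$ on a maximum independent set has $|y|\leqslant1/2$, $R(y)\leqslant1$ and $\|y\|^2=M$. Lemma~\ref{L:embed} now gives
\[
\alpha\leqslant1024\,n^2\Big(\frac54-I^*\Big)\leqslant\frac\alpha{1-M/32}\leqslant\alpha+\frac1{128}\,.
\]
Take $\kappa=1$, so that $I^*=P^2/4\leqslant5/4$. An approximation of $P$ within a factor $1+10^{-5}/m^2$ determines the middle expression up to an error below $1/4$, and hence determines $\alpha$.\hfill$\Box$

\begin{Remark}\rm
The instances used above are convex, so by Remark~\ref{R:rule} one convex program still gives a batch within a factor $3/2$ of the best policy of any kind. They are not additive, and Theorem~\ref{TH3} makes no claim about the complexity of the additive case.\hfill$\Diamond$
\end{Remark}

\end{document}
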